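# Optimal Approximation Factors and Bounded Regret for Online Scheduling with Immediate Decision

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ machines that must accept or reject each task on arrival. Tasks have length at most $L$ and belong to $N$ types with unknown mean rewards. A preempted task gives neither reward nor feedback. Wang, Zhang, Wei and Li (2026) obtain $\alpha$-approximate regret $O(NL^{1/M}\log T/\Delta)$ for $\alpha=1/(3ML^{1/M})$, where $T$ is the horizon and $\Delta$ is a density gap. We improve both the factor and the regret.

First, we determine the best factor a deterministic algorithm can attain, up to an absolute constant, for every $M$, $L$ and $N$. With many types its inverse is $\Theta(M^2L^{1/M}/\log L)$ for $M\le\log L$, and $\Theta(\log L)$ for larger $M$. With a fixed number of types the exponent of $L$ is strictly below $1/M$, and we find it exactly. Second, we give a deterministic learner that attains this factor with regret $O(N/\Delta+NM\log L)$, which does not grow with the horizon.

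## 1 INTRODUCTION

A server without a buffer has to decide on each request as it arrives. It can make room by dropping a running request, but the work already done is then wasted. When rewards are learned from completed requests, the drop also destroys an observation.

Wang et al. [2026] formalized this problem as online scheduling with immediate decision. Their main theorem compares a learner, S-UCB, with a $1/(3ML^{1/M})$ fraction of the offline optimum and bounds the shortfall by $O(NL^{1/M}\log T/\Delta)$. This fraction tends to zero as machines are added, and it makes no use of the fact that there are only $N$ mean rewards. The bound on the shortfall also grows with time. We ask which fraction can actually be earned, and what it costs to learn to earn it.

The answer is expressed through a number $\Gamma=\Gamma(M,L,N)$, defined by a short recursion in Section 3.

- **Limits of scheduling.** Every deterministic algorithm has linear $\alpha$-regret for $\alpha>320/\Gamma$, even when it knows the means (Theorem 4.1).
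- **A matching scheduler.** The Cascaded Rising Price (CRP) algorithm earns a $1/(18\Gamma)$ fraction of the optimum when the means are known (Theorem 4.2).
- **Learning with bounded regret.** With unknown means, Halving-CRP attains $\alpha=1/(75\Gamma)$ with regret bounded uniformly in $T$ (Theorem 5.1, the main result).

Theorem 4.3 evaluates $\Gamma$. Each entry below should be compared with the previous $3ML^{1/M}$.

| Regime | Order of $\Gamma$ |
|---|---|
| $M\le\log L<N$ | $M^2L^{1/M}/\log L$ |
| $M\ge\min\{N,\log L\}$ | $\min\{N,\log L\}$ |
| $M<\log L$ and $N=M+1$ | $ML^{1/(2M)}$ |
| $M<\log L$ and $N=sM+1$, $s\ge1$ fixed | $ML^{s/((s+1)M)}$ |

## 2 RELATED WORK

**Scheduling with abandonment on one machine.** With known rewards, the problem is the preemptive interval scheduling of Woeginger [1994]. Borodin et al. [2026] give a recent account. The best deterministic ratio on one machine is $\Theta(\log L/L)$ [Zheng et al., 2006, Ting, 2008, Dürr et al., 2012]. We take two ideas from this line of work: an adversary whose short tasks grow with the reward already forgone, and a preemption threshold that rises over time. Canetti and Irani [1998] obtain the ratio $\Omega(1/\log L)$ with randomization.

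**Several machines.** The closest work is Wang et al. [2026], who assign one range of lengths to each machine. Their impossibility bound is $2\log L/(ML^{1/M})$, from a construction with many distinct rewards and integral $L^{1/M}$. In that regime Theorem 4.1 is stronger by a factor of order $M$, and it is tight. Our proofs do not use their theorems.

Offering $M$ copies of $M+1$ kinds of task, so that some kind is refused, goes back to Koren and Shasha [1994] for bounded value densities. Replacing a task by one that ends earlier is the rule of Faigle and Nawijn [1995]. Chaining single-resource algorithms appears in Awerbuch et al. [2001]. Our chain passes on preempted tasks as well as rejected ones.

**Bandits and approximate regret.** Approximate regret is standard in combinatorial bandits [Chen et al., 2013]. For unit-length packets with deadlines, Genalti et al. [2026] show that having finitely many types improves the competitive ratio, and they obtain $\tilde O(\sqrt{NT})$ approximate regret. Bounded regret is known in other bandit problems, given side information [Bubeck et al., 2013] or a relaxed benchmark [Merlis and Mannor, 2021]. Our learner uses a one-sided sequential test of the classical kind [Robbins, 1970].

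## 3 SETTING

**Scheduling model.** Time consists of $T$ slots. Task $k$ arrives in slot $b_k$ with length $\ell_k\in\{1,\dots,L\}$, where $L\ge2$, and type $n(k)\in[N]$. Both are revealed on arrival. The task completes only if it occupies one of the $M$ machines in every slot from $b_k$ to $e_k=b_k+\ell_k-1\le T$. A rejected or preempted task is lost. The arrival sequence is arbitrary and fixed in advance. The scheduler knows $M$, $L$ and $N$.

**Reward model.** Rewards are independent. Those of type $n$ follow a 1-subgaussian law with mean $\mu_n\in[0,1]$, and are received and observed only on completion. Let $R_{\rm OPT}$ be the largest total mean reward of an offline schedule. As in Wang et al. [2026],

$$\mathrm{Reg}_\alpha(T)=\alpha R_{\rm OPT}-\mathbb E[R_{\rm ALG}].$$

Let $\mu_+$ be the least positive mean. (If there is none, the regret is zero.) Their gap $\Delta$ is the least positive value of $\mu_n/\ell-\mu_{n'}/\ell'$ over types $n,n'$ and lengths $\ell,\ell'\le L$. Taking $n=n'$ and the lengths $L-1$ and $L$ shows that $\Delta\le\mu_+/L$.

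**The number $\Gamma$.** Logarithms are to base 2, and *dyadic* means an integer power of 2. Fix a dyadic $c\ge2$ and a finite set $V$ of dyadic values. Write

$$\lambda=\log c,\qquad W(v)=\{v/c,\,2v/c,\,4v/c,\dots,v/2\},\qquad p(y)=\max\{v\in V:v\le y\}.$$

For $v\in V$ and $y>0$ define

$$\tau_0(v)=1,\qquad h_j(y)=\frac{\tau_j(p(y))}{p(y)},\qquad \tau_{j+1}(v)=c\sum_{y\in W(v)}y\,h_j(y),\tag{1}$$

with $h_j(y)=\infty$ if $y<\min V$. Informally, $j$ machines can handle the tasks of value $v$ that are shorter than $\tau_j(v)$.

The pair $(m,c)$ *covers* if $\tau_m(v)>L$ for every $V$ with $|V|\le N$ and every $v\in V$. Define

$$\Gamma=\min\{mc:\ 1\le m\le M,\ (m,c)\text{ covers}\}.$$

**Lemma 3.1.**

*(a) $\tau_j(v)$ is an integer or $\infty$, and $\tau_j(v)\ge(c\lambda)^j$. Replacing $c$ by a dyadic $c'\ge c$ multiplies it by at least $(c'/c)^j$.*

*(b) $h_j$ is nonincreasing.*

*(c) For $u>0$, the function $\min\{h_j,1/u\}$ depends on $V$ only through $V\cap(u,\infty)$.*

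*Proof.* Part (a) follows by induction, since $y/p(y)$ is a positive integer for dyadic $y\ge\min V$ and $W(v)$ grows with $c$. For (b) and (c), use induction with

$$h_0(y)=1/p(y),\qquad h_{j+1}(y)=\sum_{i=0}^{\lambda-1}2^i\,h_j(2^ip(y)/c).$$

Part (b) holds because $p$ is nondecreasing. For (c), if $V$ misses $(u,y]$, then $h_j(y)\ge1/u$ for all $j$. Otherwise $V\cap(u,\infty)$ determines $p(y)$. Every coefficient $2^i$ is at least 1, so the sum truncated at $1/u$ is determined by $\min\{h_j,1/u\}$. ∎

By (a), $\Gamma\le\min\{2L,\,2ML^{1/M}\}$. To test whether a pair covers, scale $v$ to 1 and apply (c) with $u=1/(L+1)$. At most $L$ sets $V$ remain, so $\Gamma$ can be computed in time polynomial in $L$.

## 4 ONLINE SCHEDULING WITH KNOWN REWARDS

In this section each reward equals its mean, which the scheduler knows.

### 4.1 WORST-CASE COMPETITIVE RATIO ANALYSIS

**Theorem 4.1.** *For all $M,L,N$ there are means in $(0,1]$ with the following property. For every deterministic algorithm and every $T$, some arrival sequence has*

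$$R_{\rm OPT}\ge M\mu_+\lfloor T/L\rfloor\qquad\text{and}\qquad R_{\rm ALG}\le\frac{320}{\Gamma}R_{\rm OPT}+M.$$

*In particular, $\mathrm{Reg}_\alpha(T)=\Omega(T)$ whenever $\alpha>320/\Gamma$.*

The adversary repeatedly offers $M$ tasks at each of up to $M+1$ levels. The optimum takes all copies at a level that the algorithm neglects. The difficulty is to keep the algorithm's gains at the other levels from adding up to a factor $M$. We make these gains decay geometrically with the distance between levels, and choose a level whose neighbours are lightly loaded. The proof is in Appendix A.

### 4.2 CASCADED RISING PRICE ALGORITHM

Fix a covering pair with $m\le M$ and $mc=\Gamma$. Each type has a dyadic *value*, $V$ is the set of these values, and $v_k$ is the value of the type of task $k$ when $k$ arrives. The *class* of $k$ is the least $j$ with $\ell_k<\tau_j(v_k)$. It lies in $[m]$, and

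$$\tau_{j-1}(v_k)\le\ell_k<\tau_j(v_k).\tag{2}$$

Each class has a list of $q=\lfloor M/m\rfloor$ *positions*. An occupied position holds a task and a price curve $\theta$. To *restart* the curve of a class-$j$ position at value $v$ means the following. From the current slot on, $\theta$ takes the values $y=v/c,\,2v/c,\,4v/c,\dots$ in turn, and stays at $y$ for $c\,y\,h_{j-1}(y)$ slots. The curve is fixed at the moment of the restart.

**Algorithm 1 (CRP).** In slot $t$, take the arrivals one at a time and offer each to the first position of its class. A position that is offered task $k$ acts as follows.

1. If it is empty or $v_k>c\,\theta(t)$, it takes $k$ and restarts its curve at value $v_k$.
2. Otherwise, if $k$ ends strictly before the held task and $v_k>\theta(e_k)$, it takes $k$ and keeps its curve.
3. The refused or displaced task, if any, is offered to the next position. After the last position it is discarded.

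All held tasks are then processed for one slot, and completed tasks leave their positions.

Positions are only labels, so a task that changes position stays on its machine. At most $mq\le M$ tasks are held, and the schedule is feasible.

**Theorem 4.2.** *Reject types of mean zero, and round the other means down to dyadic values. Then CRP satisfies $R_{\rm ALG}\ge R_{\rm OPT}/(18\Gamma)$ on every instance. If the positive means are already dyadic, 18 can be replaced by 9.*

*Proof sketch.* By (2), a held task is always worth at least twice the price. Among the tasks offered to a position, one offline machine can earn only $O(c)$ times the price that the position reaches. A discarded task was offered to all $q$ positions of its class, so its loss is shared among them. Appendix B gives the full proof.

### 4.3 THE ORDER OF THE OPTIMAL RATIO

**Theorem 4.3.** *The following hold with absolute constants.*

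*(a) Let $\bar m=\min\{M,\lfloor\log L\rfloor\}$. Then $\Gamma=O(\bar m^2L^{1/\bar m}/\log L)$, and this is the order of $\Gamma$ when $N>\log L$.*

*(b) If $M\ge\min\{N,\log L\}$, then $\Gamma=\Theta(\min\{N,\log L\})$.*

*(c) Suppose $M<\min\{N,\log L\}$. Put $s=\lfloor(N-1)/M\rfloor$, write $N-1=s_1+\dots+s_M$ with $s_j\in\{s,s+1\}$, and let $\sigma=\sum_j1/s_j$. Then*

$$\Omega\big(ML^{1/(M+\sigma)}/s\big)\le\Gamma\le4ML^{1/(M+\sigma)}.$$

For all fixed $N>M$, the exponent of $L$ is therefore exactly $1/(M+\sigma)$. The proof is in Appendix D.

## 5 ONLINE SCHEDULING WITH RANDOM AND UNKNOWN REWARDS

The offline schedule does not depend on the realized rewards. To earn a constant fraction of what CRP guarantees, it is therefore enough that each type's value stays above a quarter of its mean with *constant* probability. This removes the need for confidence levels that depend on $T$.

There is one complication. The classes and price curves depend on the whole set $V$, so learning one value affects the treatment of other types. Lemma 3.1(c) confines this effect to positions with a low price.

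**Algorithm 2 (Halving-CRP).** Give each type the value $u_n=1$ and the deficit $D_n=0$. In each slot $t$:

1. Run CRP with $V=\{u_1,\dots,u_N\}$.
2. For each completed task in turn, with type $n$ and reward $r$, add $u_n-r$ to $D_n$. Mark $n$ if $D_n\ge2/u_n$.
3. For each marked $n$, *clear* every occupied position with $\theta(t)\le u_nL$ by discarding its task. Then halve $u_n$, set $D_n=0$ and remove the mark.

The algorithm is deterministic and does not use $T$.

**Theorem 5.1.** *Let $\alpha=1/(75\Gamma)$, and let $N_0$ be the number of types with mean zero. For every instance and every $T$, Halving-CRP satisfies*

$$\mathrm{Reg}_\alpha(T)\le\min\Big\{\sum_{n:\mu_n>0}\frac{20}{\mu_n}+\frac{160N_0\Gamma}{\mu_+},\ \ 9\sqrt{NMT}\Big\}+NM(3+\log L).$$

*In particular, $\mathrm{Reg}_\alpha(T)\le320N/\Delta+NM(3+\log L)$ for all $T$.*

*Proof.* Let $K_{n,u}$ count the completed tasks of type $n$ and value $u$. Let $Z$ be the sum of $2\theta(t)$ over all clearings. The first lemma, proved in Appendix B, extends the scheduling guarantee to changing values.

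**Lemma 5.2.** *On every run, for every $\eta\ge0$ and every set $O$ of tasks that $M$ machines can complete,*

$$\sum_{k\in O:\,v_k\ge\eta}v_k\le9\Gamma\Big(\sum_n\sum_{u\ge\eta/c}uK_{n,u}+Z\Big).$$

*Moreover, $Z\le NM(4+\log L)$.*

The second lemma, proved in Appendix C, describes the halving rule.

**Lemma 5.3.** *For each type $n$, with probability at least $1-e^{-4}$ we have $u_n\ge\mu_n/4$ throughout. For each dyadic $u$ with $2\mu_n<u\le1$, we have $\mathbb EK_{n,u}\le40/u^2+M$.*

Take $O$ to be a fixed optimal set and $\eta=\mu_+/4$. By Lemma 5.3, the left side in Lemma 5.2 has expectation at least $(1-e^{-4})R_{\rm OPT}/4$. Since $36/(1-e^{-4})<75/2$,

$$\alpha R_{\rm OPT}\le\sum_n\sum_{u\ge\eta/c}\frac u2\,\mathbb EK_{n,u}+\frac{\mathbb EZ}2.$$

Whether a task completes is decided before its reward is seen, so $\mathbb ER_{\rm ALG}=\sum_{n,u}\mu_n\mathbb EK_{n,u}$. Subtracting and dropping nonpositive terms gives

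$$\mathrm{Reg}_\alpha(T)\le\sum_n\ \sum_{u\ge\eta/c,\ u>2\mu_n}\frac u2\,\mathbb EK_{n,u}+\frac{NM(4+\log L)}2.\tag{3}$$

Each summand is at most $20/u+Mu/2$. Over dyadic $u\le1$, the terms $Mu/2$ total at most $M$ for each type. The terms $20/u$ total at most $20/\mu_n$ if $\mu_n>0$, and at most $40c/\eta\le160\Gamma/\mu_+$ if $\mu_n=0$. This proves the first bound.

For the second bound, split (3) at $u=\varepsilon$. The terms $20/u$ with $u>\varepsilon$ total at most $40N/\varepsilon$. At most $MT$ tasks complete, so the summands with $u\le\varepsilon$ total at most $\varepsilon MT/2$. Choosing $\varepsilon=\sqrt{80N/(MT)}$ gives $\sqrt{80NMT}\le9\sqrt{NMT}$.

The last claim follows from $\Gamma\le2L$ and $\Delta\le\mu_+/L$. ∎

## 6 DISCUSSION

**The gap-independent rate.** For fixed $L$ and enough types, the rate $\sqrt{NMT}$ cannot be improved. This follows from the usual change of measure [Lattimore and Szepesvári, 2020].

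Let $N\ge4/\alpha$ and $MT\ge N$. Release $M$ unit tasks of each type in every slot, with unit-variance Gaussian rewards. When all means are zero, some type is completed at most $MT/N$ times in expectation. Raise its mean to $\varepsilon=(\alpha/2)\sqrt{N/(MT)}$. The divergence between the laws of the two runs is at most $\alpha^2/8$. By Pinsker's inequality, this type now receives an expected share at most $1/N+\alpha/4\le\alpha/2$ of the $MT$ machine slots. The regret is therefore at least $\alpha^2\sqrt{NMT}/4$, and our $\alpha$ is at least $1/(150L)$.

**Scope.** Optimality of the factor is among deterministic algorithms and up to an absolute constant. The proof of bounded regret uses this constant slack. We have not optimized the constants or run experiments, and for small parameters $1/(75\Gamma)$ can be numerically below $1/(3ML^{1/M})$. When $M\ll N\le\log L$, the number $\Gamma$ still gives the optimal order, but the closed form in Theorem 4.3(c) leaves a factor of order $N/M$.

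## 7 CONCLUSION

The recursion (1) describes both the strongest adversary and a matching scheduler, for any numbers of machines and types. Unknown rewards and censored feedback cost only a further constant factor and an additive term that is independent of the horizon. The sharp constant, and the regret attainable at that constant, remain open.

## A PROOF OF THEOREM 4.1

Suppose that $(m,8c)$ does not cover, where $0\le m\le M$ and $c\ge2$ is dyadic. We choose $m$ and $c$ in Step 3. After scaling and deleting larger values, some $V$ with $|V|\le N$ and $\max V=1$ witnesses the failure at $v=1$. Use $V$ as the set of means, with noiseless rewards. From now on $\tau$ is computed with $c$. Lemma 3.1(a) gives $8^m\tau_m(1)\le L$.

**Step 1: the adversary.** Levels $j=0,\dots,m$ have current rewards $w_j$ and lengths $\ell_j=8^j\tau_j(w_j)$. The top reward is $w_m=1$. For $j<m$ the adversary keeps a number $y_j\in[w_{j+1}/c,\,w_{j+1}/2]$ and sets $w_j=p(y_j)$. Since $\tau_m(1)$ is finite, all these quantities are defined and finite.

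To *reset* level $j$ is to set $y_j=w_{j+1}/c$. Initially, levels $m-1,\dots,0$ are reset in that order. Level $j<m$ is *saturated* if $y_j=w_{j+1}/2$.

While at least $L$ slots remain, the adversary plays a round.

1. It releases $M$ tasks of every level. Let $k_i$ be the number of level-$i$ tasks, old or new, that the algorithm then runs.
2. It chooses the *level of the round*, $j$. The round lasts $\ell_j$ slots and has no further arrivals.
3. If $j<m$ and level $j$ is not saturated, it increases $y_j$ by $w_j/c$. In all cases it then resets levels $j-1,\dots,0$ in that order.

The algorithm is deterministic, so this defines a fixed arrival sequence. Let $S$ be the sum over rounds of the reward $w_j$ of the chosen level. Then $R_{\rm OPT}\ge MS\ge M\mu_+\lfloor T/L\rfloor$.

We record three facts.

*Lengths and densities.* Let $\bar y$ be $y_j$ rounded down to a dyadic number. One term of (1) gives $\ell_{j+1}\ge8c(\bar y/w_j)\ell_j\ge16\ell_j$. In particular, all lengths are at most $L$. The densities $d_j=w_j/\ell_j$ satisfy $d_{j+1}\le d_j\,w_{j+1}/(8c\bar y)$. This is at most $d_j/8$ in general, and at most $d_j/(4c)$ if $j$ is saturated. Hence

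$$d_i\le(2/c)\,8^{-(i-j)}d_j\qquad\text{if }i>j\text{ and }j\text{ is saturated.}\tag{4}$$

*Running tasks.* A running task always has the current reward and length of its level. Indeed, a round of level $j$ changes only levels $i\le j$, and by induction all their tasks have ended when the round ends.

*Time to saturate.* Between two resets of level $j$, the reward $w_{j+1}$ is constant. Moving $y_j$ from a dyadic $y$ to $2y$ takes exactly $cy/p(y)$ rounds of level $j$, each of length $8^j\tau_j(p(y))$. By (1),

$$\text{the unsaturated level-}j\text{ rounds between two resets last at most }\ell_{j+1}/8\text{ slots in total.}\tag{5}$$

**Step 2: the algorithm's reward.** Put $B_j=\sum_{i\ne j}k_i2^{-|i-j|}$. Suppose the chosen level satisfies $B_j\le B$ in every round. We claim that

$$R_{\rm ALG}\le M+\sum_{\rm rounds}k_jw_j+\frac{5BS}c.\tag{6}$$

Tasks that outlast the final round earn at most $M$. Every other completed task, of level $i$ say, falls under one of two cases.

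*Case 1: it runs in a round of level $j\ge i$.* Charge it to that round. For $i<j$ we have $w_i\le2^{-(j-1-i)}y_{j-1}$. The round is therefore charged at most $k_jw_j+2By_{j-1}$, where the second term is absent if $j=0$.

By the update rule, $cy_{j-1}$ is at most $w_j$ plus the rewards of the level-$(j-1)$ rounds since that level was last reset. The present round resets it again, so each round enters at most one such sum. Thus $\sum_{\rm rounds}y_{j-1}\le2S/c$. Case 1 contributes at most $\sum k_jw_j+4BS/c$.

*Case 2: it runs only in rounds of levels below $i$.* These rounds are consecutive and have total duration $D\ge\ell_i$. Group their unsaturated level-$j$ rounds according to the resets of level $j$. Each group is closed either by one of these rounds with level $j'>j$, or by the end of the sequence.

By (5), the groups closed by one round of level $j'$ last at most $\sum_{j<j'}\ell_{j+1}/8\le\ell_{j'}/4$ slots, with lengths evaluated in that round. Likewise, the groups closed by the end last at most $\ell_i/4$ slots. Unsaturated rounds thus take at most $(D+\ell_i)/4\le D/2$ slots, and saturated rounds take at least $\ell_i/2$. Summing over the saturated rounds and using (4),

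$$w_i=d_i\ell_i\le2\sum d_i\ell_j\le\sum\frac4c\,8^{-(i-j)}w_j\le\sum\frac1c\,2^{-(i-j)}w_j.$$

Charge each term to its round. A round receives at most $B_jw_j/c$ from all such tasks, so Case 2 contributes at most $BS/c$. This proves (6).

**Step 3: choosing the levels.** Let $\kappa\ge2$ be the least dyadic number for which $(M,\kappa)$ covers. Then $\Gamma\le M\kappa$.

Suppose first that $\kappa\ge32$. Take $m=M$ and $c=\kappa/16$. In any round, let $z\ge1$ be the number of levels with $k_j=0$. There are $M+1$ levels, so $\sum_i(k_i-1)_+\le z-1$. Also

$$B_j\le2+\sum_{i\ne j}(k_i-1)_+2^{-|i-j|}.$$

Over the $z$ empty levels, the last sums total at most $2(z-1)$. Some level therefore has $k_j=0$ and $B_j\le4$, and the adversary chooses it. By (6),

$$R_{\rm ALG}\le M+\frac{20S}c\le M+\frac{320}{M\kappa}R_{\rm OPT}.\tag{7}$$

Suppose next that $\kappa\le16$. Let $m+1\le M$ be the least number for which $(m+1,16)$ covers, and take $c=2$. Then $(m,16)$ does not cover, and $\Gamma\le16(m+1)$. Since $\sum_j(k_j+B_j)\le3M$, the adversary can choose $j$ with $k_j+B_j\le3M/(m+1)$. By (6),

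$$R_{\rm ALG}\le M+\frac{11MS}{m+1}\le M+\frac{176}\Gamma R_{\rm OPT}.\qquad∎$$

## B PROOF OF THEOREM 4.2 AND LEMMA 5.2

We prove the inequality of Lemma 5.2 for any initial dyadic values and any sequence of halvings, each accompanied by the clearings of Algorithm 2. Theorem 4.2 is the case with no halvings and $\eta=0$. Rounding the means loses a further factor of at most 2.

**Step 1: invariants.** We claim that every held task $k$ has the current value of its type, satisfies (2) for the current $V$, and has

$$v_k\ge2\theta(e_k).\tag{8}$$

After a restart at value $v_k$, the price stays at most $v_k/2$ for $\tau_j(v_k)>\ell_k$ slots, which gives (8). Rule 2 of Algorithm 1 gives (8) because values and prices are dyadic.

Suppose a value $u$ is halved in slot $t$. A task that survives has $v_k>\theta(t)>uL$, so its type is not the one being halved. The set $V\cap(u,\infty)$ is unchanged, and $\ell_k/v_k<1/u$. By Lemma 3.1(c), the comparisons of $\ell_k/v_k$ with $h_{j-1}(v_k)$ and $h_j(v_k)$ are unchanged. Hence (2) persists.

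**Step 2: one price curve.** Fix a position of class $j$ and a set $Q$ of tasks with pairwise disjoint time intervals. An *epoch* runs from a restart until the next restart, completion or clearing. The task that causes a restart is counted as offered in the new epoch. Let $f$ be the slot in which the epoch ends, and let $P=\theta(f)$ on this epoch's curve.

Within the epoch, the last slot of the held task can only decrease, and it is always at least $f$. In particular, the epoch spans at most $L$ slots. Every task offered in it has value at most $cP$.

An offered task with $e_k\ge f$ contains slot $f$. At most one such task lies in $Q$, and it contributes at most $cP$.

An offered task with $e_k<f$ ended before the held task and was nevertheless refused. So $v_k\le\theta(e_k)$. Group these tasks by $y=\theta(e_k)\le P$. Let $I_y$ be the set of the epoch's slots with price $y$, and put

$$H=\min\{h_{j-1}(y),\,L/y\},$$

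computed at the start of the epoch. Then $|I_y|\le\min\{cy\,h_{j-1}(y),L\}\le cyH$.

The position survived every halving between the start of the epoch and the offer of $k$. Each halved value therefore had $u<y/L$, and by Lemma 3.1(c) the number $H$ is the same at the time of the offer. By (2) and Lemma 3.1(b), at that time

$$\ell_k/v_k\ge h_{j-1}(v_k)\ge h_{j-1}(y)\ge H.$$

So the tasks of $Q$ in this group that lie inside $I_y$ have total value at most $|I_y|/H\le cy$. At most one more starts before $I_y$, and its value is at most $y$.

Summing over dyadic $y\le P$, the tasks of $Q$ offered in the epoch have total value at most

$$cP+2(c+1)P\le4cP.$$

**Step 3: one position.** A *busy period* consists of the consecutive epochs from the filling of an empty position to the next completion or clearing. Each restart within it at least doubles the price. The numbers $P$ of its epochs therefore sum to at most twice the last one. Call twice the last one the *payment* of the period.

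By Step 2, the tasks of $Q$ offered in the period have total value at most $4c$ times its payment. If the period ends in a clearing, its payment is a term of $Z$. If it ends in a completion, (8) shows that the completed task is worth at least the payment. If a task of value at least $\eta$ was offered in the period, the payment is at least $\eta/c$.

Put $A=\sum_n\sum_{u\ge\eta/c}uK_{n,u}$. Over all positions, the periods that were offered a task of value at least $\eta$ thus have total payment at most $A+Z$.

**Step 4: all positions.** Consider the tasks of $O$ with value at least $\eta$. Those that the algorithm completes contribute at most $A$. Those that are cleared contribute at most $cZ/2$, since each has value at most $c\theta(t)$ when it is cleared.

Each remaining task was offered to all $q$ positions of its class. Split $O$ into $M$ sets of pairwise disjoint tasks and apply Step 3 to each set and each position. The remaining tasks contribute at most

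$$\frac Mq\,4c(A+Z)\le8mc(A+Z).$$

The total is at most $9mc(A+Z)=9\Gamma(A+Z)$.

**Step 5: the cost of clearing.** In Algorithm 2 all values are at most 1. Halving a value $u$ clears at most $M$ positions, each with $2\theta(t)\le\min\{1,2uL\}$. Each type is halved from $u$ at most once. Therefore

$$Z\le NM\sum_{i\ge0}\min\{1,2^{1-i}L\}\le NM(4+\log L).\qquad∎$$

## C PROOF OF LEMMA 5.3

For each pair $(n,u)$, draw in advance an independent infinite sequence $X_1,X_2,\dots$ of type-$n$ rewards. Give $X_i$ to the $i$th completed task of type $n$ and value $u$. This does not change the law of the run. Let

$$\nu=\min\Big\{a:\ \sum_{i\le a}(u-X_i)\ge2/u\Big\}.$$

The value $u$ can be halved only if $\nu<\infty$. It is halved at the end of the slot containing the $\nu$th completion. By Step 1 of Appendix B, no task of this type and value survives the halving. Hence $K_{n,u}\le\nu+M$.

**Underestimation.** The claim is trivial if $\mu_n=0$. Otherwise let $u$ be the dyadic number in $(\mu_n/4,\mu_n/2]$. Then

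$$\mathbb E\,e^{2u(u-X_i)}\le e^{2u(u-\mu_n)+2u^2}\le1.$$

So $\exp\big(2u\sum_{i\le a}(u-X_i)\big)$ is a nonnegative supermartingale started at 1. By Ville's inequality, it reaches $e^4$ with probability at most $e^{-4}$. Outside this event $\nu=\infty$, and $u_n$ never falls below $u$.

**Overestimation.** Let $u>2\mu_n$ and $a\ge8/u^2$. The event $\nu>a$ implies

$$\sum_{i\le a}(X_i-\mu_n)>au/2-2/u\ge au/4,$$

which has probability at most $e^{-au^2/32}$. Since $8/u^2$ is an integer,

$$\mathbb E\nu\le\frac8{u^2}+\sum_{a\ge1}e^{-au^2/32}\le\frac{40}{u^2}.\qquad∎$$

## D PROOF OF THEOREM 4.3

For $V=\{2^{-i}:0\le i\le m\lambda\}$, the recursion gives $\tau_m(1)=(c\lambda)^m$. Hence

$$(m,c)\text{ covers}\ \Longrightarrow\ m\lambda\ge N\ \text{ or }\ (c\lambda)^m>L.\tag{9}$$

Since $c\ge\log(c\lambda)\ge\lambda$, it follows that $\Gamma\ge\min\{N,\log L\}$.

**Part (a).** By Lemma 3.1(a), the condition $c\log c>L^{1/m}$ suffices for covering. By (9) it is also necessary when $N>\log L$. For $m\le\log L$, the least such $c$ has $mc=\Theta(m^2L^{1/m}/\log L)$. This expression decreases for $m\le(\ln L)/2$ and is $\Theta(\log L)$ for $(\ln L)/2\le m\le\log L$. Any larger $m$ has $mc\ge2\log L$. Minimizing over $m\le M$ proves (a).

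**Part (b).** If $\tau_j(v)$ is finite, then $V$ has at least $j$ elements below $v$. So $(N,2)$ covers. By Lemma 3.1(a), $(\lceil\log L\rceil,4)$ also covers. These two pairs match the lower bound above.

**Part (c), lower bound.** Order the parts so that $s_1\ge\dots\ge s_M$. Given $c$, take

$$V=\{1\}\cup\big\{2^{-(j-1)\lambda-\lceil i\lambda/s_j\rceil}:\ j\in[M],\ i\in[s_j]\big\}.$$

Then $|V|\le N$. Call $[c^{-j},c^{-(j-1)})$ band $j$. For a dyadic $y$ in band $j$, the value $p(y)$ lies in the same band, and $y/p(y)\le c^{1/s_j}$.

If $v\ge c^{-(j-1)}$, then $W(v)$ lies in at most two of the bands $1,\dots,j$. So $p$ takes at most $2(s+1)\le4s$ values on $W(v)$, all at least $c^{-j}$. Summing a geometric series for each value gives $\sum_{y\in W(v)}y/p(y)\le8s\,c^{1/s_j}$. Unrolling (1),

$$\tau_M(1)\le\prod_{j=1}^M8s\,c^{1+1/s_j}\le(8sc)^{M+\sigma}.$$

The number $\kappa$ of Appendix A thus exceeds $L^{1/(M+\sigma)}/(8s)$.

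It remains to show that $\Gamma=\Omega(M\kappa)$. If $\kappa\le16$, this follows from $\Gamma\ge\min\{N,\log L\}>M$. If $\kappa\ge32$, apply (7) to CRP and let $T\to\infty$. Theorem 4.2 then gives $1/(9\Gamma)\le320/(M\kappa)$.

**Part (c), upper bound.** We show that

$$\tau_M(v)\ge c^{M+\sigma}/2^M\qquad\text{whenever }|V|\le N\text{ and }v\in V.\tag{10}$$

Then $(M,c)$ covers for every dyadic $c>2L^{1/(M+\sigma)}$, which gives the bound.

We may assume that $v=\max V=1$ and $\tau_M(1)<\infty$. Give $y$ the *depth* $-\log_c y$. A *gap* is a half-open interval $(x',x'']$ between consecutive depths of $V$. If $v'$ has depth $x$, then $W(v')$ consists of the dyadic numbers with depths in $(x,x+1]$.

Shortening a gap of length greater than 1 to length 1 preserves which elements of $V$ occur in each sum (1), and increases no ratio $y/p(y)$. So we may assume that all gaps have length at most 1. Let $g(x)$ be the length of the gap containing $x$.

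*Step 1: $\int_0^Mg\ge\sigma$.* Put $z_0=0$, and let $z_j$ be the least depth of $V$ that is at least $z_{j-1}+1$. These exist for $j\le M$ because $\tau_M(1)$ is finite. Let the block $(z_{j-1},z_j]$ contain $n_j$ gaps, so that $\sum_jn_j\le N-1$.

Set $\beta=1/(s(s+1))$ and $\gamma=2/(s+1)$. For every integer $n\ge1$,

$$\frac1n-\gamma+\beta(n-1)=\frac{\beta(n-s)(n-s-1)}n\ge0.\tag{11}$$

The equality cases give $\sigma=M\gamma-\beta(N-1-M)$.

We claim that $\int(g-\gamma)\ge-\beta(n-1)$ over every initial segment of a block with $n$ gaps. The integral is linear in the endpoint within each gap, so it suffices to consider segments made of whole gaps. A gap of length $g$ contributes $g^2-\gamma g\ge-1/(s+1)^2$. This settles segments with at most $n-1$ gaps, and also the whole block when $n\ge s+1$. If $n\le s$ and the block has length $t\ge1$, Cauchy–Schwarz and (11) bound its integral below by

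$$t^2/n-\gamma t\ge1/n-\gamma\ge-\beta(n-1).$$

The interval $(0,M]$ is a union of initial segments, possibly empty, of the $M$ blocks. Summing the claim gives $\int_0^Mg\ge M\gamma-\beta(N-1-M)=\sigma$.

*Step 2: one large term of the recursion.* By averaging, some $a\in(0,1]$ has $\sum_{j=0}^{M-1}g(a+j)\ge\sigma$. Put $x_0=0$, and let $(x'_j,x_{j+1}]$ be the gap containing $a+j$. These gaps are distinct because none is longer than 1. Hence

$$x_j\le x'_j<a+j\le x_j+1.$$

Let $v_j\in V$ have depth $x_j$, and let $y$ be the dyadic number of depth $x'_j+1/\lambda$. Then $y\in W(v_j)$, $p(y)=v_{j+1}$ and $y/p(y)=c^{g(a+j)}/2$. Keeping only this term of (1),

$$\tau_{M-j}(v_j)\ge\tfrac12\,c^{1+g(a+j)}\,\tau_{M-j-1}(v_{j+1}).$$

Multiplying over $j=0,\dots,M-1$ proves (10). ∎
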